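# Sharp bounds on the energy of infinite-dimensional internal dynamics under funnel control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider tracking with prescribed performance for systems whose internal dynamics are linear, well-posed and bounded-input, bounded-output stable, with scalar input and output and a bounded semigroup on a Hilbert space. Funnel control is known to keep the input and output of such systems bounded. We show that the internal state may be forced to grow, for every controller and every realization in this class. If the tails of the impulse response are bounded by a function $\psi$ decreasing to zero, then the worst-case growth of the squared norm of the state is of the exact order $\int_0^t\psi^2$. For an individual impulse response and regular rates below $t^{1/2}$, we determine the achievable growth up to a logarithmic factor. For contraction semigroups we characterize when a bounded state is achievable.

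*Keywords:* Funnel control, infinite-dimensional systems, BIBO stability, realization theory, Hankel operators.

## 1. Introduction

We study how much energy the internal dynamics of a system must store when its output follows a reference signal with prescribed accuracy. By energy we mean the squared norm of the internal state.

Funnel control goes back to [8] and was extended to arbitrary relative degree in [2]. Berger, Puche and Schwenninger [3] proved that it is feasible when the internal dynamics form a regular well-posed linear system on a Hilbert space which has a bounded semigroup and is *bounded-input, bounded-output (BIBO)* stable. Their motivating example is a transport equation on the half-line. Semilinear internal dynamics were treated in [6].

The result of [3] bounds the input, the output and the gain, but not the internal state. In finite dimensions this is harmless, because a minimal realization of a BIBO stable system is exponentially stable. In infinite dimensions, Arora and Wierzba [1] showed that this implication fails under approximate controllability and observability, and recovered it under finite-time versions of these properties. Sufficient conditions for a bounded state under funnel control are given in [5, 10] for passive systems. These results concern a given realization. They leave open whether the conclusion of [3] can be improved to a bounded state by choosing a better realization or a better controller. Classical realization theory [7, 12] does not decide this, since it bounds the state for square integrable inputs only.

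The present paper shows that this improvement is impossible and determines what can be achieved instead. All realizations have scalar input and output, a Hilbert state space and a bounded semigroup.

- If the tails of the impulse response $\mathfrak h$ are bounded by a function $\psi$ decreasing to zero, then the energy of the transport equation under funnel control is $O(\int_0^t\psi^2)$. For a suitable such $\mathfrak h$ and an explicit reference signal, no controller does better in any realization (Theorem 3.1). Thus $\psi\in L^2$ is the exact threshold for a bounded state.
- For an individual $\mathfrak h$, the achievable growth of the state is governed by $(\int_0^t s\,g(s)^2\,\mathrm ds)^{1/2}$, where $g$ ranges over smoothed versions of $\mathfrak h$. For the rates of Definition 4.1, this is correct up to a factor $(\log t)^\theta$ for every $\theta>1/2$ (Theorem 4.2). No $\theta<1/2$ suffices (Example 5.2).
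- A bounded state is achievable with a contraction semigroup if, and only if, the associated Hankel operators are bounded from the $H^\infty$-norm to the $L^1$-norm (Theorem 4.3).

The main external tools are the Rudin–Shapiro sequence [11], the Gaussian averaging used to prove the little Grothendieck theorem (see [9]), and Bourgain's theorem on the disc algebra [4]. The pairing with signs in Section 3 adapts the familiar margin argument for linear classifiers.

Section 2 recalls the funnel controller and constructs a family of realizations. Sections 3 and 4 contain the main results, which are illustrated in Section 5. Section 6 concludes the paper.

### 1.1. Nomenclature and basic concepts

Functions and spaces are real unless stated otherwise, and functions on $\mathbb R_{\ge0}$ are extended by zero. We write $\|\cdot\|_p$ for the $L^p$-norm, $W^{1,\infty}=W^{1,\infty}(\mathbb R_{\ge0};\mathbb R)$, $\check\rho(s)=\rho(-s)$ and $\hat k(\omega)=\int \mathrm e^{-\mathrm i\omega s}k(s)\,\mathrm ds$. The Laplace transform is $\mathfrak L$. By $\mathcal K$ we denote the compactly supported functions in $L^2(\mathbb R_{\ge0})$. The history of a signal $y$ at time $t$ is
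$$y_t(s)=y(t-s)\,1_{[0,t]}(s).$$
The symbol $O(\cdot)$ refers to $t\to\infty$. Constants $K$ may change from line to line, but do not depend on $t$ or on the test functions in the inequality.

Let $\mathrm M(\mathbb R_{\ge0})$ be the space of Borel measures of bounded total variation, and put $\langle\mathfrak h,p\rangle=\int p\,\mathrm d\mathfrak h$. For $p,q\in L^2(\mathbb R)$ the function $p*q$ is continuous and
$$|\langle\mathfrak h,p*q\rangle|\le\|\mathfrak h\|_{\mathrm M}\|p\|_2\|q\|_2.\tag{1}$$

**Definition 1.1.** A *realization* of $\mathfrak h\in\mathrm M(\mathbb R_{\ge0})$ consists of a bounded $C_0$-semigroup $(T(t))_{t\ge0}$ on a Hilbert space $X$ and continuous linear maps $\Phi_t:L^2(0,t)\to X$ and $\Psi:X\to L^2_{\rm loc}(\mathbb R_{\ge0})$ such that, for all $s,t\ge0$, $y\in L^2_{\rm loc}$, $x\in X$ and $k\in\mathcal K$,

- (R1) $\Phi_{t+s}y=T(s)\Phi_ty+\Phi_s\big(y(t+\cdot)\big)$,
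- (R2) $\Psi T(t)x=(\Psi x)(t+\cdot)$,
- (R3) $\int_0^\infty(\Psi\Phi_ty)\,k=\langle\mathfrak h,y_t*k\rangle$.

It is *dissipative* if $\|T(t)\|\le1$ for all $t\ge0$.

These are the functional equations of a well-posed linear system with input-output map $y\mapsto\mathfrak h*y$. Such a system has generators $(A,B,C)$, see [12, 14]. It is regular, since $\mathfrak L(\mathfrak h)(s)\to\mathfrak h(\{0\})$ as $\operatorname{Re}s\to\infty$. Hence it satisfies assumption (P1) of [3]. Conversely, by [13, Thm. 3.4], every system with scalar input and output which satisfies (P1) is of this form.

Put $M=\sup_t\|T(t)\|$. By (R1) and (R2) there is $\kappa>0$ with
$$\|\Psi x\|_{L^2(t,t+1)}\le\kappa\|x\|,\qquad\|\Phi_ty\|\le\kappa(1+t)\|y\|_\infty,\qquad t\ge0.\tag{2}$$
Moreover, changing $y$ on a bounded interval changes $t\mapsto\Phi_ty$ by a bounded function.

### 1.2. System class

Given a realization of $\mathfrak h$, we consider
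$$\begin{aligned}\dot y(t)&=f\big(d(t),\eta(t)\big)+\gamma u(t),& y(0)&=y^0,\\ x(t)&=T(t)x^0+\Phi_ty,& \eta&=\Psi x^0+\mathfrak h*y,\end{aligned}\tag{3}$$
where $f$ is continuous, $d\in L^\infty$, $\gamma>0$ and $x^0\in\mathcal D(A)$. Thus $x$ is the mild solution of $\dot x=Ax+By$, and $\eta$ is bounded whenever $y$ is.

### 1.3. Control objective

Let $y_{\rm ref}\in W^{1,\infty}$. A funnel is given by $\varphi\in C^1(\mathbb R_{\ge0})$ such that $\varphi,\dot\varphi$ are bounded, $\varphi>0$ on $(0,\infty)$ and $\liminf_{t\to\infty}\varphi(t)>0$. We seek a bounded input such that the error $e=y-y_{\rm ref}$ satisfies $\varphi|e|<1$ and $\|x(t)\|$ grows as slowly as possible.

**Definition 1.2.** Let $\beta:\mathbb R_{\ge0}\to[1,\infty)$. A realization admits *tracking with growth $\beta$* if for all $y_{\rm ref}\in W^{1,\infty}$ and $\varepsilon>0$ there is $y\in W^{1,\infty}$ with
$$\|y-y_{\rm ref}\|_\infty\le\varepsilon\quad\text{and}\quad\|\Phi_ty\|=O(\beta(t)).$$
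For $\beta=1$ we speak of *tracking with bounded state*.

**Remark 1.3.** This property holds if, and only if, for every reference, every funnel and every initial error inside it, some bounded input achieves the objective with $\|x(t)\|=O(\beta(t))$. Indeed, each $y\in W^{1,\infty}$ is generated by the bounded input $u=(\dot y-f(d,\eta))/\gamma$, and its initial value can be adjusted on a short interval. For the converse take $\varphi=1/\varepsilon$. The definition therefore allows any controller, including those which know the model and the whole reference. No uniformity in $y_{\rm ref}$ is required.

## 2. Funnel control

For (3) the funnel controller reads
$$u(t)=-\frac{e(t)}{1-\varphi(t)^2e(t)^2}.\tag{4}$$
The following is a special case of [3, Thms. 2.1 and 3.3].

**Theorem 2.1.** *If $\varphi(0)|e(0)|<1$, then (3), (4) has a solution and every maximal solution is global. It satisfies $\varphi|e|<1$, $u\in L^\infty$ and $y\in W^{1,\infty}$.*

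All our upper bounds are obtained within the following family of realizations.

**Example 2.2.** Let $\sigma\ge0$ be a finite Borel measure on $\mathbb R$, and let $X$ be the completion of $\mathcal K$ in the Hilbert norm
$$\|k\|_\sigma^2=\|k\|_2^2+\int|\hat k|^2\,\mathrm d\sigma.$$
The right shifts $S(t)$ are isometries of $X$ and, by dominated convergence, form a $C_0$-semigroup. Put $T(t)=S(t)^*$, and define $\Phi_t$ and $\Psi$ by
$$\langle\Phi_ty,k\rangle_X=\langle\mathfrak h,y_t*k\rangle,\qquad\int_0^\infty(\Psi x)\,k=\langle x,k\rangle_X,\qquad k\in\mathcal K.\tag{5}$$
By (1), $\Phi_t$ is well defined and bounded. The map $\Psi$ is well defined and continuous, because $\|k\|_\sigma^2\le(1+\tau\sigma(\mathbb R))\|k\|_2^2$ for $k$ supported in $[0,\tau]$. Properties (R2) and (R3) follow from (5). Property (R1) follows from
$$y_{t+s}=S(s)y_t+(y(t+\cdot))_s,\qquad(S(s)y_t)*k=y_t*S(s)k.$$
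We denote this dissipative realization by $\Sigma_\sigma$.

For $\sigma=0$ we have $X=L^2(\mathbb R_{\ge0})$, and $z(t,\cdot)=\Phi_ty$ is given by
$$z(t,\xi)=\int_{(\xi,\xi+t]}y(t+\xi-s)\,\mathrm d\mathfrak h(s)\quad\text{for a.e. }\xi\ge0.\tag{6}$$
This is the transport equation $\partial_tz=\partial_\xi z+\mathfrak h\,y$ of [3, Ex. 2.2]. For general $\sigma$, the injective map $\Psi$ identifies $\Sigma_\sigma$ with the same equation in a weaker norm.

## 3. A lower bound for the internal energy

The Rudin–Shapiro sequence is defined by $r_0=1$, $r_{2j}=r_j$ and $r_{2j+1}=(-1)^jr_j$. By [11],
$$\Big|\sum_{j<N}r_j\mathrm e^{\mathrm ij\omega}\Big|\le5\sqrt N,\qquad N\in\mathbb N,\ \omega\in\mathbb R.\tag{7}$$
Fix a smooth function $\vartheta$ with support in $(0,1)$ and integral one, and put
$$y_{\rm RS}(t)=\sum_{j\ge0}r_j\,\vartheta(t-j).$$
This signal and all its derivatives are bounded.

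**Theorem 3.1.** *Let $\psi:\mathbb R_{\ge0}\to(0,1]$ be nonincreasing with $\psi(1)=1$ and $\psi(t)\to0$. Put $E(t)=\int_0^t\psi^2$ and consider the condition*
$$|\mathfrak h|\big((t,\infty)\big)\le\psi(t),\qquad t\ge0.\tag{8}$$

*(i) If (8) holds, then $\Sigma_0$ satisfies $\|\Phi_ty\|^2\le2\|y\|_\infty^2E(t)$. In particular, $\|x(t)\|^2=O(E(t))$ for $\Sigma_0$ under the funnel controller.*

*(ii) If $\psi\notin L^2$, then there is $\mathfrak h\ge0$ satisfying (8) such that every realization of $\mathfrak h$ has a constant $c>0$ with the following property. Let $\lambda>0$, $x^0\in X$, and let $y$ be continuous with*
$$\limsup_{t\to\infty}|y(t)-\lambda y_{\rm RS}(t)|<\lambda/4.$$
*Then, for all large $N\in\mathbb N$, at least half of the integers $t\in[N,2N)$ satisfy*
$$\|T(t)x^0+\Phi_ty\|^2\ge c\,\lambda^2E(t).$$

*Proof.* *Step 1*: We show (i). Put $m(\xi)=|\mathfrak h|((\xi,\xi+t])\le\psi(\xi)$. By (6), $|z(t,\xi)|\le\|y\|_\infty m(\xi)$. Fubini's theorem gives $\int_t^\infty m\le t\psi(t)$, hence
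$$\int_0^\infty m^2\le E(t)+t\psi(t)^2\le2E(t).$$
The last assertion of (i) follows from Theorem 2.1.

*Step 2*: We construct $\mathfrak h$. Put $N_{-1}=0$ and, for $n\ge0$,
$$N_n=\max\{j\in\mathbb N:\psi(j)\ge4^{-n}\},\qquad L_n=N_n-N_{n-1}.$$
The sequence $(N_n)$ is nondecreasing and unbounded. Define
$$\mathfrak h=\frac34\sum_{n:\,L_n>0}4^{-n}\delta_{N_n}.$$
For $N_{n-1}\le t<N_n$ we have $\mathfrak h((t,\infty))\le4^{-n}\le\psi(t)$, which is (8).

For $l\ge1$ let $n(l)$ be the least $n$ with $L_n\ge l$, and put $a_l=4^{-n(l)}$. If no such $n$ exists, put $a_l=0$. Let $Q_N=\sum_{l=1}^Na_l^2$. Since $\psi(j)\le4^{1-n}$ for integers $j\in(N_{n-1},N_n]$,
$$\sum_{j=1}^N\psi(j)^2\le16\sum_n16^{-n}\min(N,L_n)=16\sum_{l=1}^N\ \sum_{n:\,L_n\ge l}16^{-n}\le18\,Q_N.$$
Using $\psi(1)=1$, we obtain
$$E(2N)\le2E(N)\le4\sum_{j=1}^N\psi(j)^2\le72\,Q_N.\tag{9}$$

*Step 3*: We show that the state remembers the past signs of the reference. By scaling, let $\lambda=1$. Since $E(t)\to\infty$, bounded changes of the state trajectory are irrelevant. We may thus assume $x^0=0$ and $\|y-y_{\rm RS}\|_\infty\le1/4$. Then
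$$\Big|\int_j^{j+1}y-r_j\Big|\le\frac14,\qquad j\in\mathbb N_0.$$

If $a_l\ne0$, put $j_l=N_{n(l)}-l\ge N_{n(l)-1}$ and define $c_l\in X$ by
$$\langle c_l,x\rangle=\int_{j_l}^{j_l+1}\Psi x.$$
Otherwise put $c_l=0$. By (2), $\|c_l\|\le\kappa$. For $a_l\neq0$ and integers $t\ge l$, (R3) gives
$$\langle c_l,\Phi_ty\rangle=\frac34\sum_{n:\,L_n>0}4^{-n}\int_{N_n-j_l-1}^{N_n-j_l}y_t.$$
The integral vanishes for $n<n(l)$, equals $\int_{t-l}^{t-l+1}y$ for $n=n(l)$, and has modulus at most $5/4$ for $n>n(l)$. Therefore
$$r_{t-l}\langle c_l,\Phi_ty\rangle\ge\frac34\,a_l\Big(\frac34-\frac13\cdot\frac54\Big)=\frac{a_l}4.\tag{10}$$

*Step 4*: We average over time. For integers $t\in[N,2N)$ put
$$p_t=\sum_{l=1}^Na_lr_{t-l}c_l.$$
By (10), $\langle p_t,\Phi_ty\rangle\ge Q_N/4$. The vectors $p_t$ are Fourier coefficients of
$$\Big(\sum_{j<2N}r_j\mathrm e^{\mathrm ij\omega}\Big)\Big(\sum_{l=1}^Na_lc_l\mathrm e^{\mathrm il\omega}\Big).$$
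Parseval's identity in the complexification of $X$ and (7) yield $\sum_t\|p_t\|^2\le50N\kappa^2Q_N$. Hence $\|p_t\|^2\le100\kappa^2Q_N$ for at least half of the $t$. For these,
$$\|\Phi_ty\|^2\ge\frac{Q_N}{1600\,\kappa^2},$$
and (9) completes the proof. ∎

**Remark 3.2.**

1. Part (ii) applies to every funnel: take $y_{\rm ref}=\lambda y_{\rm RS}$ with $\lambda>4\limsup_{t\to\infty}1/\varphi(t)$. The first equation in (3) is not used, so the bound holds for any relative degree and any controller.
2. For every $\mathfrak h$, part (i) shows that the energy of $\Sigma_0$ is $o(t)$. Since $E(t)\ge t\psi(t)^2$ and $\psi$ may decay arbitrarily slowly, no smaller bound holds for the whole class.
3. By (6), the supremum norm of $z(t,\cdot)$ stays bounded. The obstruction concerns the Hilbert space setting of [3].

## 4. Optimal growth for a given impulse response

Measures with comparable tails can behave quite differently. We therefore turn to a fixed $\mathfrak h\in\mathrm M(\mathbb R_{\ge0})$.

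**Definition 4.1.** A *rate* is a nondecreasing function $\beta:\mathbb R_{\ge0}\to[1,\infty)$ such that, for some $K$ and $a\in[0,1/2)$,
$$\beta(\lambda t)\le K\lambda^a\beta(t),\qquad\lambda,t\ge1.$$

Let $\mathcal B$ be the set of Schwartz functions with compactly supported Fourier transform, and let $\chi(s)=\mathrm e^{-s}1_{[0,\infty)}(s)$. For $\rho\in\mathcal B\cup\{\chi\}$, the function $g=\rho*\mathfrak h$ is bounded and integrable. Its Hankel operator is
$$(\Gamma_gk)(s)=\int_0^\infty g(s+\xi)k(\xi)\,\mathrm d\xi,\qquad s\ge0.$$

**Theorem 4.2.** *For every $\mathfrak h$ there is a finite measure $\sigma$ such that the following holds for all rates $\beta$ and all $\theta>1/2$. Consider the condition*
$$\int_0^ts\,g(s)^2\,\mathrm ds=O\big(\beta(t)^2\big).\tag{11}$$

*(i) If some realization of $\mathfrak h$ admits tracking with growth $\beta$, then (11) holds for all $g\in\mathcal B*\mathfrak h$. If moreover $\mathfrak h\ge0$, it also holds for $g=\chi*\mathfrak h$.*

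*(ii) If (11) holds for all $g\in\mathcal B*\mathfrak h$, then $\Sigma_\sigma$ admits tracking with growth $\beta(t)\log^\theta(\mathrm e+t)$.*

*(iii) If (11) holds for $g=\chi*\mathfrak h$, then $\|x(t)\|=O(\beta(t)\log^\theta t)$ for $\Sigma_\sigma$ under the funnel controller.*

For $\mathfrak h\ge0$, the funnel controller and a single realization thus match every achievable rate up to a logarithmic factor. For $\beta=1$, condition (11) says that $\Gamma_g$ is Hilbert–Schmidt. In this case the gap can be closed for dissipative realizations.

**Theorem 4.3.** *The following are equivalent.*

*(a) Some dissipative realization of $\mathfrak h$ admits tracking with bounded state.*

*(b) For every $g\in\mathcal B*\mathfrak h$ there is $K$ such that*
$$\|\Gamma_gk\|_1\le K\|\hat k\|_\infty,\qquad k\in\mathcal K.\tag{12}$$

*(c) Some $\Sigma_\sigma$ admits tracking with bounded state.*

*If (12) holds for $g=\chi*\mathfrak h$, then there is $\sigma$ such that the funnel controller keeps the state of $\Sigma_\sigma$ bounded.*

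BIBO stability alone gives (12) with the larger norm $\|k\|_1$ on the right. We prepare the proofs with three lemmas.

**Lemma 4.4.** *Let $\rho\in\mathcal B\cup\{\chi\}$ and $g=\rho*\mathfrak h$. For all $t\ge0$, $v\in L^\infty(\mathbb R)$ and $k\in L^1(\mathbb R_{\ge0})\cap L^2(\mathbb R_{\ge0})$,*
$$\Big|\langle\mathfrak h,(\rho*v)_t*k\rangle-\int_0^tv_t\,\Gamma_gk\Big|\le K\|v\|_\infty\|k\|_2.$$

*Proof.* By Fubini's theorem, $\int_0^tv_t\,\Gamma_gk=\langle\mathfrak h,\check\rho*v_t*k\rangle$. The difference $R=(\rho*v)_t-\check\rho*v_t$ is
$$R(s)=\int\rho(\tau-s)\,v(t-\tau)\big(1_{[0,t]}(s)-1_{[0,t]}(\tau)\big)\,\mathrm d\tau.$$
The integrand vanishes unless $|\tau-s|\ge\operatorname{dist}(s,\{0,t\})$. Hence
$$|R(s)|\le K\|v\|_\infty\big(1+\operatorname{dist}(s,\{0,t\})\big)^{-2}.$$
Thus $\|R\|_2\le K\|v\|_\infty$, and (1) applies. ∎

Put $\rho_0=\chi$. Fix $\rho_1\in\mathcal B$ with integral one, and let $\rho_m=m\rho_1(m\,\cdot)$ for $m\ge1$.

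**Lemma 4.5.** *Let $\beta:\mathbb R_{\ge0}\to[1,\infty)$, let $\sigma$ be a finite measure, and consider the inequality*
$$\int_0^t|\Gamma_{\rho_m*\mathfrak h}k|\le K_m\,\beta(t)\|k\|_\sigma,\qquad t\ge0,\ k\in\mathcal K.\tag{13}$$
*If it holds for all $m\ge1$, then $\Sigma_\sigma$ admits tracking with growth $\beta$. If it holds for $m=0$, then $\|\Phi_ty\|=O(\beta(t))$ in $\Sigma_\sigma$ for every $y\in W^{1,\infty}$.*

*Proof.* By (5) and Lemma 4.4, inequality (13) implies $\|\Phi_t(\rho_m*v)\|=O(\beta(t))$ for all $v\in L^\infty(\mathbb R)$. Extend functions in $W^{1,\infty}$ to negative times by their value at zero. Then $\rho_m*y_{\rm ref}$ is bounded and Lipschitz, and it converges uniformly to $y_{\rm ref}$ as $m\to\infty$. This gives the first claim. The second follows from $y=\chi*(y+\dot y)$. ∎

The converse is more delicate, because a controller may use the room inside the funnel to cancel the effect of the reference on the state. The next lemma removes this freedom. For a realization, (2) allows us to define $x^*\in X$ by $\langle x^*,x\rangle=\int_0^\infty\chi\,\Psi x$. Put
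$$x_k^*=\int_0^\infty k(s)\,T(s)^*x^*\,\mathrm ds,\qquad k\in\mathcal K.$$

**Lemma 4.6.** *Suppose that a realization admits tracking with growth $\beta$, where $\beta$ is a rate. Then, for every $\rho\in\mathcal B$ and $g=\rho*\mathfrak h$,*
$$\int_0^t|\Gamma_gk|\le K\beta(t)\big(\|x_k^*\|+\|\chi*k\|_2\big),\qquad t\ge0,\ k\in\mathcal K.\tag{14}$$

*Proof.* For $y\in L^\infty(\mathbb R)$ put
$$\nu(y)=\sup_{t\ge0}\|\Phi_ty\|/\beta(t)\in[0,\infty].$$
This extended seminorm depends only on $y|_{\mathbb R_{\ge0}}$. It is weak\* lower semicontinuous, because $\Phi_t^*x\in L^1(0,t)$ for all $x\in X$.

*Step 1*: We show that, for each $\rho\in\mathcal B$,
$$\nu(\rho*y)\le K\big(\nu(y)+\|y\|_\infty\big).\tag{15}$$
For $s\ge0$, (R1) gives
$$\begin{aligned}\Phi_t\big(y(\cdot+s)\big)&=\Phi_{t+s}y-T(t)\Phi_sy,\\ \Phi_t\big(y(\cdot-s)\big)&=T(t-s)\Phi_s\big(y(\cdot-s)\big)+\Phi_{t-s}y\qquad(t\ge s).\end{aligned}$$
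For $t<s$ we bound $\Phi_t(y(\cdot-s))$ by (2). Since $\beta(t+s)\le K(1+s)\beta(t)$, it follows that
$$\nu\big(y(\cdot-s)\big)\le K(1+|s|)\big(\nu(y)+\|y\|_\infty\big),\qquad s\in\mathbb R.$$
Integration against $|\rho(s)|$ yields (15).

*Step 2*: We make the tracking property uniform. Choose $\tilde\rho\in\mathcal B$ whose Fourier transform equals one on the support of $\hat\rho$, so that $\rho*\tilde\rho=\rho$. Let $U$ be the closed unit ball of $L^\infty(\mathbb R)$ with the weak\* topology, and put
$$U_n=\big\{v\in U:\ \nu(\tilde\rho*v-e)\le n\ \text{ for some }e\in\tfrac12U\big\}.$$
Each $U_n$ is convex and symmetric. It is compact, being the projection of a closed subset of $U\times\frac12U$. Since $\tilde\rho*v$ restricts to a reference signal, the sets $U_n$ cover $U$.

By Baire's theorem, some $U_n$ has an interior point $v^0$ relative to $U$. A basic weak\* neighbourhood involves finitely many integrable functions. Hence there is $t_0\ge0$ such that $U_n$ contains every element of $U$ which agrees with $v^0$ on $(-\infty,t_0]$.

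Let $v\in U$ and $v'=v1_{(t_0,\infty)}$. Both functions $v^01_{(-\infty,t_0]}\pm v'$ lie in $U_n$, and so does half their difference, which is $v'$. Furthermore, $\nu(v-v')\le M\kappa(1+t_0)$. By (15), $\nu(\tilde\rho*(v-v'))$ is bounded independently of $v$. Therefore $U=U_{n'}$ for some $n'$.

*Step 3*: We remove the tracking error. For $v\in U$ write $\tilde\rho*v=y+e$ with $\nu(y)\le n'$ and $e\in\frac12U$. Then $\|y\|_\infty\le\|\tilde\rho\|_1+\frac12$ and
$$\rho*v=\rho*y+\rho*e.$$
By (15), the finite number $b(t)=\sup_{v\in U}\|\Phi_t(\rho*v)\|$ satisfies $b(t)\le K\beta(t)+b(t)/2$. Thus, for every $\rho\in\mathcal B$,
$$\|\Phi_t(\rho*v)\|\le K\beta(t)\|v\|_\infty.\tag{16}$$

*Step 4*: We show (14). By (R2), $\langle x_k^*,x\rangle=\int(\Psi x)(\chi*k)$. By (1) and (2), property (R3) extends to the exponentially decaying function $\chi*k$. Hence
$$\langle x_k^*,\Phi_ty\rangle=\langle\mathfrak h,y_t*\chi*k\rangle.$$
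The function $\rho_*=\rho-\dot\rho\in\mathcal B$ satisfies $\check\chi*\rho_*=\rho$, so that $\Gamma_{\rho_**\mathfrak h}(\chi*k)=\Gamma_gk$. Lemma 4.4, applied to $\rho_*$ and $\chi*k$, gives
$$\Big|\int_0^tv_t\,\Gamma_gk\Big|\le\|x_k^*\|\,\|\Phi_t(\rho_**v)\|+K\|\chi*k\|_2,\qquad v\in U.$$
Now use (16) for $\rho_*$ and take the supremum over $v$. ∎

*Proof of Theorem 4.2.* *Step 1*: Under the assumption of (i), we show for $g\in\mathcal B*\mathfrak h$ that
$$\int_0^t\Big(\int_0^\infty g(s+\xi)^2w(\xi)^2\,\mathrm d\xi\Big)^{1/2}\mathrm ds\le K\beta(t)\tag{17}$$
for all $t\ge0$ and all bounded $w\in\mathcal K$ with $\|w\|_2=1$.

Let $(e_l)$ be an orthonormal basis of $L^2(\mathbb R_{\ge0})$, let $G_l$ be independent standard Gaussian variables, and put $k=\sum_{l\le L}G_l\,we_l$. For a continuous Hilbert space valued function $Z$, Bessel's inequality gives
$$\mathbb E\Big\|\int kZ\Big\|^2\le\int w^2\|Z\|^2.$$
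With $Z(s)=T(s)^*x^*$ and $Z(s)=\chi(\cdot-s)$ we obtain $\mathbb E\|x_k^*\|\le M\|x^*\|$ and $\mathbb E\|\chi*k\|_2\le1$. On the other hand,
$$\mathbb E|(\Gamma_gk)(s)|=\sqrt{2/\pi}\,\Big(\sum_{l\le L}\langle g(s+\cdot)w,e_l\rangle^2\Big)^{1/2}.$$
Taking expectations in (14) and letting $L\to\infty$ proves (17).

*Step 2*: We show (i). Let $\lambda_0,\dots,\lambda_N\ge0$ with $\sum\lambda_n^2=1$. In (17) take $t=2^N$ and
$$w^2=\sum_{n=0}^N\lambda_n^2\,2^{-n-1}1_{[0,2^{n+1}]}.$$
For $s\in[2^{n-1},2^n]$ the inner integral is at least $\lambda_n^22^{-n-1}\|g\|^2_{L^2(2^n,2^{n+1})}$. Hence
$$\sum_{n=0}^N\lambda_n2^{n/2}\|g\|_{L^2(2^n,2^{n+1})}\le K\beta(2^N).$$
Maximizing over $(\lambda_n)$ gives $\int_1^{2^{N+1}}s\,g(s)^2\,\mathrm ds\le K\beta(2^N)^2$, which implies (11).

Now let $\mathfrak h\ge0$. Choose $p\in\mathcal B$ with $p\ge1_{[0,1]}$, for instance a suitable square. Then $\rho=\sum_{j\ge0}\mathrm e^{-j}p(\cdot-j)$ belongs to $\mathcal B$ and $\rho\ge\chi$. Thus $0\le\chi*\mathfrak h\le\rho*\mathfrak h$, and (11) holds for $\chi*\mathfrak h$.

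*Step 3*: We construct $\sigma$. For $g=\rho_m*\mathfrak h$ put $g_0=g1_{[0,2)}$ and $g_n=g1_{[2^n,2^{n+1})}$ for $n\ge1$. Let $q_n=(n+1)\log^2(n+2)$ and
$$\mathrm d\sigma_m=\frac1{2\pi}\sum_{n:\,g_n\ne0}\frac{|\hat g_n(\omega)|^2}{q_n\|g_n\|_2^2}\,\mathrm d\omega.$$
Since $\sigma_m(\mathbb R)\le\sum_n1/q_n<\infty$, the measure $\sigma=\sum_{m\ge0}2^{-m}\sigma_m$ is finite. It depends neither on $\beta$ nor on $\theta$.

*Step 4*: We show (ii) and (iii). Suppose that $g=\rho_m*\mathfrak h$ satisfies (11). The function $\Gamma_{g_n}k$ is supported in $[0,2^{n+1}]$ and is a restriction of $g_n*\check k$. By Plancherel's theorem and the Cauchy–Schwarz inequality,
$$\begin{aligned}\int_0^t|\Gamma_gk|&\le\sum_n\min(t,2^{n+1})^{1/2}\|g_n*\check k\|_2\\&\le\Big(\sum_nq_n\min(t,2^{n+1})\|g_n\|_2^2\Big)^{1/2}\|\hat k\|_{L^2(\sigma_m)}.\end{aligned}\tag{18}$$
Let $2^N\le t<2^{N+1}$ with $N\ge0$. By (11), the terms with $n\le N$ contribute at most $Kq_N\beta(t)^2$ to the last sum. For $n>N$, (11) and Definition 4.1 give
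$$t\|g_n\|_2^2\le Kt\,2^{-n}\beta(2^{n+1})^2\le K\,2^{-(n-N)(1-2a)}\beta(t)^2.$$
Since $a<1/2$, these terms also contribute at most $Kq_N\beta(t)^2$. As $q_N\le K\log^{2\theta}(\mathrm e+t)$, inequality (13) holds with $\beta(t)\log^\theta(\mathrm e+t)$ in place of $\beta(t)$; the range $t<1$ follows from $t=1$. Lemma 4.5 and Theorem 2.1 finish the proof. ∎

For Theorem 4.3 we use two known results. Let $\mathcal A$ be the algebra of complex functions which are holomorphic in the open right half-plane and continuous on its closure, including $\infty$. With the supremum norm it is isometric to the disc algebra.

- **Von Neumann's inequality** [15]. A contraction semigroup on a Hilbert space satisfies $\|\int_0^\infty k(s)T(s)\,\mathrm ds\|\le\|\hat k\|_\infty$ for all $k\in L^1(\mathbb R_{\ge0})$.
- **Bourgain's theorem** [4]. Every bounded operator $J$ from $\mathcal A$ to an $L^1$-space is 2-summing. By Pietsch's theorem (see [9]), there is then a finite measure $\mu$ on $\mathbb R\cup\{\infty\}$ with $\|JF\|_1^2\le\int|F(\mathrm i\omega)|^2\,\mathrm d\mu(\omega)$ for all $F\in\mathcal A$.

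*Proof of Theorem 4.3.* Clearly, (c) implies (a).

*Step 1*: We show that (a) implies (b). Von Neumann's inequality gives $\|x_k^*\|\le\|x^*\|\|\hat k\|_\infty$, and Plancherel's theorem gives $\|\chi*k\|_2\le\|\hat k\|_\infty$. Now let $t\to\infty$ in (14) with $\beta=1$.

*Step 2*: We show the remaining assertions. Suppose that (12) holds for $g=\rho_m*\mathfrak h$. Splitting into real and imaginary parts extends it to complex $k$, with constant $2K$.

The Laplace transforms of such $k$ are dense in $\mathcal A_0=\{F\in\mathcal A:F(\infty)=0\}$. Indeed, their closure contains $(1+s)^{-n}$ for $n\ge1$. Under the Cayley transform these functions span the polynomials which vanish at the image of $\infty$. Thus $J(\mathfrak Lk)=\Gamma_gk$ extends boundedly to $\mathcal A_0$, and then to $\mathcal A$ by $J1=0$.

By Bourgain's theorem, and since $\hat k$ vanishes at infinity, there is a finite measure $\mu_m$ on $\mathbb R$ with
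$$\|\Gamma_gk\|_1\le\|\hat k\|_{L^2(\mu_m)},\qquad k\in\mathcal K.$$
If (b) holds, put $\sigma=\sum_{m\ge1}2^{-m}\mu_m/(1+\mu_m(\mathbb R))$. Then (13) holds with $\beta=1$ for all $m\ge1$, and Lemma 4.5 gives (c). For the final assertion take $\sigma=\mu_0$ and use Lemma 4.5 and Theorem 2.1. ∎

## 5. Examples

The density $\mathrm e^{-\xi}/\sqrt\xi$ simulated in [3] has exponentially small tails, so its transport state is bounded by Theorem 3.1(i). Slower decay leads to a range of behaviours.

**Example 5.1.** The following three measures have tails of order $t^{-1/4}$.

1. Let $\mathfrak h=(1+s)^{-5/4}\,\mathrm ds$. If $y\ge1/2$, then (6) shows that the state of $\Sigma_0$ grows at least like $t^{1/4}$. This growth can be removed. For $\rho\in\mathcal B\cup\{\chi\}$ and $g=\rho*\mathfrak h$ we have $2^{n/2}\|g_n\|_2\le K2^{-n/4}$, so the first line of (18) gives (12). Hence the funnel controller keeps the state of a suitable $\Sigma_\sigma$ bounded.
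2. Let $\mathfrak h=\sum_{n\ge1}n^{-2}\delta_{n^4}$ and $g=\chi*\mathfrak h$. Each atom contributes an amount of order one to $\int s\,g^2$, so $\int_0^ts\,g^2$ is of order $t^{1/4}$. By Theorem 4.2, every achievable rate is at least a constant multiple of $t^{1/8}$. The funnel controller achieves $O(t^{1/8}\log t)$ in a suitable $\Sigma_\sigma$.
3. For $\psi(t)=\min(1,t^{-1/4})$, the measure of Theorem 3.1(ii) forces growth of order $t^{1/4}$ in every realization, and $\Sigma_0$ attains this order.

**Example 5.2.** We show that Theorem 4.2(ii) fails for every $\theta<1/2$, even if all realizations are allowed. For $n\ge2$ let $b_n=1/(\sqrt n\log n)$, and put
$$\mathfrak h=\sum_{n\ge2}b_n8^{-n/2}\sum_{l=0}^{2^n-1}\delta_{4^n+l2^n}.$$
The total mass is $\sum b_n2^{-n/2}<\infty$. Write $\mathfrak h=\sum_jm_j\delta_j$. For $\rho\in\mathcal B$ and $g=\rho*\mathfrak h$, the Cauchy–Schwarz inequality gives $g(s)^2\le K\sum_jm_j^2|\rho(s-j)|$. Hence
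$$\int_0^\infty s\,g(s)^2\,\mathrm ds\le K\sum_j(1+j)m_j^2\le K\sum_nb_n^2<\infty,$$
so (11) holds with $\beta=1$.

Now suppose that some realization admits tracking with a rate $\beta$. Choose $\rho\in\mathcal B$ with $\rho\ge\chi$. Apply (17) with $t=2\cdot4^N$ and $w^2=2^{-N-1}1_{[0,2^{N+1}]}$. Let $N/2+1\le n\le N$ and $s\in[4^n,\frac32\,4^n]$. The interval $[s,s+2^{N+1}]$ lies in $[4^n,2\cdot4^n]$ and contains at least $2^{N-n}$ unit intervals which start at an atom. On these, $g\ge b_n8^{-n/2}/\mathrm e$. The inner integral in (17) is therefore at least $b_n^216^{-n}/(2\mathrm e^2)$, and we obtain
$$\sum_{N/2+1\le n\le N}b_n\le K\beta(2\cdot4^N).$$
The left side is of order $\sqrt N/\log N$. This excludes $\beta(t)=\log^\theta(\mathrm e+t)$ for $0\le\theta<1/2$. In particular, the Hilbert–Schmidt condition is necessary but not sufficient for a bounded state.

## 6. Conclusion

We asked whether the feasibility result of [3] can be strengthened to include a bounded internal state. Theorem 3.1 shows that it cannot, for any choice of controller and of Hilbert space realization with a bounded semigroup. It also shows that the funnel controller and the transport realization of [3] have the optimal worst-case order of growth in each class defined by a tail bound. For an individual impulse response, Theorem 4.2 gives the achievable rates up to a power of the logarithm whose critical exponent is $1/2$, and Theorem 4.3 decides boundedness for dissipative realizations.

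We have not found an exact criterion for a bounded state when the semigroup is merely bounded. Nonlinear internal dynamics and vector-valued signals are also left open.

## References

[1] S. Arora, A. A. Wierzba, BIBO stability in infinite dimensions: extensions and limitations of finite-dimensional theory, arXiv:2610.27138, 2026.

[2] T. Berger, H. H. Lê, T. Reis, Funnel control for nonlinear systems with known strict relative degree, Automatica 87 (2018) 345–357.

[3] T. Berger, M. Puche, F. L. Schwenninger, Funnel control in the presence of infinite-dimensional internal dynamics, Systems Control Lett. 139 (2020) 104678; arXiv:1912.02453.

[4] J. Bourgain, New Banach space properties of the disc algebra and $H^\infty$, Acta Math. 152 (1984) 1–48.

[5] T. Govindaraj, A. Hastir, L. Paunonen, T. Reis, Funnel control for passive infinite-dimensional systems, arXiv:2510.01027, 2025.

[6] A. Hastir, R. Hosfeld, F. L. Schwenninger, A. A. Wierzba, BIBO stability for funnel control: semilinear internal dynamics with unbounded input and output operators, in: Systems Theory and PDEs, 2024, 189–217.

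[7] J. W. Helton, Systems with infinite-dimensional state space: the Hilbert space approach, Proc. IEEE 64 (1976) 145–160.

[8] A. Ilchmann, E. P. Ryan, C. J. Sangwin, Tracking with prescribed transient behaviour, ESAIM Control Optim. Calc. Var. 7 (2002) 471–493.

[9] G. Pisier, Factorization of Linear Operators and Geometry of Banach Spaces, CBMS Regional Conference Series 60, Amer. Math. Soc., 1986.

[10] M. Puche, T. Reis, F. L. Schwenninger, Funnel control for boundary control systems, Evol. Equ. Control Theory 10 (2021) 519–544.

[11] W. Rudin, Some theorems on Fourier coefficients, Proc. Amer. Math. Soc. 10 (1959) 855–859.

[12] D. Salamon, Realization theory in Hilbert space, Math. Systems Theory 21 (1989) 147–164.

[13] F. L. Schwenninger, A. A. Wierzba, H. Zwart, On BIBO stability of infinite-dimensional linear state-space systems, SIAM J. Control Optim. 62 (2024); arXiv:2303.18148.

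[14] O. J. Staffans, Well-Posed Linear Systems, Cambridge University Press, 2005.

[15] B. Sz.-Nagy, C. Foias, Harmonic Analysis of Operators on Hilbert Space, North-Holland, 1970.
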